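# WHICH FUNCTIONS ARE VALUE FUNCTIONS OF PRODUCTION-TRANSPORTATION PROBLEMS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which functions occur as the minimum transportation cost, viewed as a function of the outputs of $k$ factories with total output $\delta$, when any number of warehouses and markets with integer supplies and demands is allowed. For three factories, we show that every convex piecewise linear function with integral vertices and with edges parallel to the sides of the output triangle occurs, and we read a network for it off its own plane graph. For every $k\ge3$, the value functions have exactly $(k-2)\delta(\delta+1)/2+\delta+1$ degrees of freedom. For $k\ge4$ and $\delta\ge36$, we exhibit a function that does not occur, although any $\delta^2/162$ of its values at integer points can be matched.

*Key words.* Production-transportation problem, parametric Hitchcock problem, value function, hive, M-convex function.

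## 1. Introduction

A concave production-transportation problem with few factories is usually solved by parametrization. One regards the minimum transportation cost $f$ as a function of the outputs and inspects the vertices of its linearity pieces. Tuy et al. [17] did so for three factories, where the pieces are triangles and parallelograms. Kuno [11] added warehouses with fixed supplies. He found that trapezoids, pentagons and hexagons then appear, but that all vertices are integral and all edges are parallel to the sides of the triangle of outputs. His algorithm searches the resulting plane graph.

The purpose of this paper is to study the converse question. Is anything else true of $f$ and its plane graph, or can warehouses produce every function of this shape? And what happens with more factories?

Value functions are M-convex [13]. With three factories this means that $-f$ is a *hive* in the sense of Knutson and Tao [10]. Otsuka and Shioura [15] characterized the bivariate assignment valuations, which correspond to three factories without warehouses. When the number of variables is unrestricted, networks do not yield all M-convex functions [14], even with the help of matroids [7]. Without costs, the question becomes that of representing a submodular function of $k$ Boolean variables by cuts. This is always possible for $k=3$ [2]. For $k=4$ it is not, but finitely many inequalities decide it [18]. We shall see that, when costs are present, the first of these facts survives and the finite test does not.

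Hives also have algebraic representations, by determinants [16] (see [3] for more variables) and by triples of lattices [8, 6]. The flow pattern in Section 3 was suggested by the planar path models for flag minors; see [4]. Combined with [6], those models may well yield some network for each hive, although we have not seen this stated. Our proof is direct, and the size of our network depends only on the number of linearity pieces. Section 5 is in the spirit of the nonaxiomatizability theorems for representable matroids [12], except that the number of variables stays fixed at four.

In Section 2, we formulate the problem. In Section 3, we characterize the value functions and plane graphs of three-factory problems. In Section 4, we determine the dimension of the set of value functions for every $k\ge3$. In Section 5, we show that for $k\ge4$ no conditions involving a bounded number of values at a time can characterize this set.

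## 2. Formulation of the problem

An *instance* has sources $s_1,\dots,s_m$ and terminals $t_1,\dots,t_n$. The first $k\ge3$ sources are factories. Each remaining source is a warehouse with supply $a_i$, and $t_j$ has demand $b_j$. Unless stated otherwise, these are positive integers, and
$$\delta=\sum_j b_j-\sum_{i>k}a_i>0 .$$
Let $\Delta=\{\mathbf y\in\mathbf R^k\mid \sum y_i=\delta,\ \mathbf y\ge\mathbf 0\}$ and $\Delta_{\mathbf Z}=\Delta\cap\mathbf Z^k$. A *plan* for $\mathbf y\in\Delta$ is a matrix $\mathbf x\ge\mathbf 0$ with row sums $y_1,\dots,y_k,a_{k+1},\dots,a_m$ and column sums $b_1,\dots,b_n$. The *value function* is
$$f(\mathbf y)=\min\Big\{\sum c_{ij}x_{ij}\ \Big|\ \mathbf x\text{ is a plan for }\mathbf y\Big\}.\tag{2.1}$$
The costs $c_{ij}$ are real. Adding a constant to all of them adds a constant to $f$, so their signs are immaterial. Degenerate instances are allowed. We often list only some routes $(s_i,t_j)$, and the others are then given a sufficiently large cost.

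By total unimodularity, (2.1) has an integral optimal plan for $\mathbf y\in\Delta_{\mathbf Z}$, and $f$ is the convex envelope of its restriction to $\Delta_{\mathbf Z}$. We denote the set of these restrictions, over all $m$ and $n$, by $\mathcal F(k,\delta)$.

Write $\mathbf e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones. Every $f\in\mathcal F(k,\delta)$ is *M-convex* [13, Chapter 9]: if $y_i>y'_i$, there is a $j$ with $y_j<y'_j$ and
$$f(\mathbf y)+f(\mathbf y')\ge f(\mathbf y-\mathbf e_i+\mathbf e_j)+f(\mathbf y'+\mathbf e_i-\mathbf e_j).\tag{2.2}$$

### 2.1. Potentials

A *potential* is a real function $u$ on the nodes such that $u(t_j)\ge u(s_i)-c_{ij}$ for all $i,j$. We call $u(s_i)-c_{ij}$ the *offer* of $s_i$ to $t_j$, and $\mathbf p=(u(s_1),\dots,u(s_k))$ the *price* of $u$. Let
$$E(u)=\sum_j b_ju(t_j)-\sum_{i>k}a_iu(s_i).$$
Every plan for $\mathbf y$ satisfies
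$$\mathbf p^T\mathbf y-\sum c_{ij}x_{ij}=E(u)-\sum\big(u(t_j)-u(s_i)+c_{ij}\big)x_{ij},\tag{2.3}$$
and linear programming duality gives
$$f^*(\mathbf p):=\max_{\mathbf y\in\Delta}\{\mathbf p^T\mathbf y-f(\mathbf y)\}=\min\{E(u)\mid u\text{ has price }\mathbf p\}.\tag{2.4}$$
A minimizer in (2.4) is called *optimal for* $\mathbf p$.

The pointwise maximum $u\vee u'$ and minimum $u\wedge u'$ of two potentials are potentials, and
$$E(u\vee u')+E(u\wedge u')=E(u)+E(u').\tag{2.5}$$
Hence the potentials optimal for a given price are closed under $\vee$ and $\wedge$. None of these facts needs integrality.

**Lemma 2.1.** *Let $u$ have price $\mathbf p$, and suppose that some plan for $\mathbf v$ uses only routes with $u(t_j)=u(s_i)-c_{ij}$. Then $f(\mathbf y)\ge f(\mathbf v)+\mathbf p^T(\mathbf y-\mathbf v)$ for all $\mathbf y\in\Delta$.*

*Proof.* By (2.3), $\mathbf p^T\mathbf v-f(\mathbf v)\ge E(u)\ge\mathbf p^T\mathbf y-f(\mathbf y)$. □

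## 3. Realization with three factories

Let $k=3$, and read indices modulo 3. The lines $y_i\in\mathbf Z$ cut $\Delta$ into unit triangles. We call $h:\Delta\to\mathbf R$ a *hive function* if it is convex on $\Delta$ and affine on each unit triangle. Equivalently, $h$ interpolates lattice values satisfying
$$h(\mathbf w+2\mathbf e_i)+h(\mathbf w+\mathbf e_{i+1}+\mathbf e_{i+2})\ge h(\mathbf w+\mathbf e_i+\mathbf e_{i+1})+h(\mathbf w+\mathbf e_i+\mathbf e_{i+2})\tag{3.1}$$
for all $i$ and all integral $\mathbf w\ge\mathbf 0$ with sum $\delta-2$.

Kuno [11, Lemma 3.1] shows that $\Delta$ is covered by finitely many polygons, with integral vertices and edges parallel to the sides, on each of which $f$ is affine. His proof needs no assumption on the costs. Thus every value function is a hive function. We now fix a hive function $h$ and construct an instance for it.

### 3.1. The plane graph of $h$

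A *piece* is a maximal two-dimensional polygon on which $h$ is affine. The vertices and edges of the pieces form a plane graph $\mathcal G$. Let $\mathcal E_i$ be the set of edges on which $y_i$ is constant. These edges are parallel to $\mathbf d_i=\mathbf e_{i+1}-\mathbf e_{i+2}$, and we measure their length $|e|$ in multiples of $\mathbf d_i$.

For each piece $F$, choose $\mathbf p^F\in\mathbf R^3$ such that $h(\mathbf y)-(\mathbf p^F)^T\mathbf y$ is constant on $F$. An edge $e\in\mathcal E_i$ has an *upper* piece $F^+$, on the side of larger $y_i$. If $e$ is interior, it also has a *lower* piece $F^-$, and convexity gives
$$\mathbf p^{F^+}-\mathbf p^{F^-}\in\gamma(e)\,\mathbf e_i+\mathbf R\mathbf 1\qquad\text{for some }\gamma(e)>0.\tag{3.2}$$

**Lemma 3.1.** *Let $\mathbf y\in F$, $\mathbf v\in F'$ and $\mathbf q=\mathbf p^{F'}-\mathbf p^F$. If $y_i<v_i$ and $y_j>v_j$, then $q_i\ge q_j$.*

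*Proof.* Move both points slightly into the interiors of their pieces, so that the segment from $\mathbf y$ to $\mathbf v$ avoids the vertices. It crosses $\mathcal E_i$ only upwards and $\mathcal E_j$ only downwards. By (3.2), each such crossing increases $p_i-p_j$. Crossing an edge of the third class leaves this difference unchanged. □

Let $F$ be any convex polygon with edges parallel to the $\mathbf d_i$. Denote by $\lambda_i^-(F)$ and $\lambda_i^+(F)$ the lengths, possibly zero, of its edges on which $y_i$ is smallest and largest. Going around $F$ gives $\sum_i(\lambda_i^--\lambda_i^+)\mathbf d_i=\mathbf 0$. Therefore
$$\varepsilon(F)=\lambda_i^-(F)-\lambda_i^+(F)\tag{3.3}$$
does not depend on $i$. It is additive when $F$ is cut along lines parallel to the $\mathbf d_i$.

### 3.2. The network

The instance has one warehouse $s_F$ for each piece $F$, with supply
$$a_F=\varepsilon(F)+\sum_i\lambda_i^+(F).$$
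This integer is positive, because $3a_F=\sum_i(\lambda_i^-+2\lambda_i^+)$. There is one terminal $t_e$, with demand $|e|$, for each edge $e$ not lying on the side $y_2=0$. The routes are as follows, where $F$ is any piece having $e$ as an edge.

| Position of $e$ | Cost from $s_F$ | Costs from factories |
|---|---|---|
| interior, $e\in\mathcal E_i$ | $-p^F_{i+1}$ | no route |
| on $y_3=0$ | $0$ | $p^F_1$ from $s_1$ |
| on $y_1=0$ | $0$ | $p^F_2$ from $s_2$, and $p^F_3$ from $s_3$ |

Call $\mathbf v\in\Delta$ *generic* if none of the three lines $y_i=v_i$ passes through a vertex of $\mathcal G$. For such a point, divide $\Delta$ into the regions
$$R_1=\{y_2\ge v_2,\ y_3\ge v_3\},\quad R_2=\{y_1\le v_1,\ y_3\le v_3\},\quad R_3=\{y_1\ge v_1\}\cup\{y_2\le v_2\}.$$
Think of the demand of $t_e$ as spread uniformly along $e$. Disregarding the finitely many points on the three lines, we serve a point $\mathbf y$ of $e\in\mathcal E_i$ by the following rule.

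- If $\mathbf y\in R_i$, it is served by the upper piece.
- If $\mathbf y\notin R_i$ and $e$ is interior, it is served by the lower piece.
- On $y_3=0$, the points outside $R_3$ are those with $y_1<v_1$. They are served by $s_1$.
- On $y_1=0$, each point outside $R_1$ satisfies exactly one of $y_2<v_2$ and $y_3<v_3$. It is served by $s_2$ or $s_3$, respectively.

The side $y_2=0$ misses $R_2$, so the rule asks no piece to serve an edge without a terminal.

**Lemma 3.2.** *For generic $\mathbf v$, this rule defines a plan for $\mathbf v$.*

*Proof.* All demands are met, and $s_i$ serves a segment of length $v_i$. Let $e_i^-$ and $e_i^+$ be the possibly empty edges of a piece $F$ that define $\lambda_i^-$ and $\lambda_i^+$. Then $s_F$ ships
$$\sum_i\lambda_i^+(F)+\sum_i\big(|e_i^-\cap R_i|-|e_i^+\cap R_i|\big).\tag{3.4}$$
Cut $F$ along the three lines through $\mathbf v$. For each part contained in $R_i$, compute $\varepsilon$ from (3.3) with that index $i$. The rays separating $R_i$ from the other regions are not parallel to $\mathbf d_i$. Hence a cut that contributes to one part contributes with the opposite sign to its neighbor.

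Summing over the parts shows that the second sum in (3.4) is $\varepsilon(F)$. So $s_F$ ships $a_F$. In particular, the total demand exceeds the total warehouse supply by $\delta$. □

### 3.3. Optimality of the plan

The potentials come from the function
$$\Pi(\mathbf q)=\min\{q_1,\max\{q_2,q_3\}\}.$$
It is nondecreasing and satisfies $\Pi(\mathbf q+\theta\mathbf 1)=\Pi(\mathbf q)+\theta$.

**Lemma 3.3.** *Let $\mathbf v$ be a generic point of a piece $F'$, and let $\mathbf p=\mathbf p^{F'}$. Then the value function of the instance satisfies $f(\mathbf y)\ge f(\mathbf v)+\mathbf p^T(\mathbf y-\mathbf v)$ on $\Delta$.*

*Proof.* Put $u(s_i)=p_i$ and $u(s_F)=\Pi(\mathbf p-\mathbf p^F)$. Let $u(t_e)$ be the largest offer to $t_e$ along a listed route. There are only finitely many choices of $F'$, so one large cost on the unlisted routes makes every such $u$ a potential. By Lemma 2.1, it suffices to show that each point of an edge is served by a source making the largest offer.

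Let $\mathbf y$ be a point of $e\in\mathcal E_i$ off the three lines. Let $F$ be a piece containing it, and let $\mathbf q\in\mathbf p-\mathbf p^F+\mathbf R\mathbf 1$. Lemma 3.1 gives the following cases.

| Position of $\mathbf y$ | Consequence | $\Pi(\mathbf q)$ |
|---|---|---|
| $R_1$ | $q_1\ge q_2,q_3$ | $\max\{q_2,q_3\}$ |
| $R_2$ | $q_2\le q_3$ | $\min\{q_1,q_3\}$ |
| $R_3$, $y_1>v_1$ | $q_1\le\max\{q_2,q_3\}$ | $q_1$ |
| $R_3$, $y_1<v_1$ | $q_3\le q_2$ | $\min\{q_1,q_2\}$ |

Thus, for $\mathbf y\in R_i$, the formula for $\Pi(\mathbf q)$ depends only on $\mathbf y$ and does not involve $q_i$.

Suppose that $e$ is interior, and put $\mathbf q=\mathbf p-\mathbf p^{F^-}+p_{i+1}^{F^-}\mathbf 1$. By (3.2), the lower and upper pieces offer $\Pi(\mathbf q)$ and $\Pi(\mathbf q-\gamma(e)\mathbf e_i)$. The first offer is always largest, and the two are equal if $\mathbf y\in R_i$.

For a boundary edge of $F$, put $\mathbf q=\mathbf p-\mathbf p^F$. On $y_3=0$, the factory offers $q_1$ and the piece offers $\Pi(\mathbf q)\le q_1$, with equality if $y_1>v_1$.

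On $y_1=0$, the factories offer $q_2$ and $q_3$. The piece offers $\Pi(\mathbf q)\le\max\{q_2,q_3\}$, with equality on $R_1$. If $y_2<v_2$, then $y_3>v_3$, and Lemma 3.1 gives $q_2\ge q_3$. Likewise $y_3<v_3$ gives $q_3\ge q_2$. □

**Theorem 3.4.** *The value functions of instances with three factories are exactly the hive functions. A hive function with $N$ pieces is realized with $N$ warehouses and at most $6N$ terminals, each having at most three listed routes. If it is integral on $\Delta_{\mathbf Z}$, it is realized up to an additive constant with positive integer costs.*

*Proof.* Apply Lemma 3.3 to two generic points of one piece, in both orders. It follows that $f-h$ is constant on the generic points of each piece. By continuity it is constant on $\Delta$, and a shift of all costs makes it zero. If $h$ is integral on $\Delta_{\mathbf Z}$, the vectors $\mathbf p^F$ can be chosen integral, and an integral shift makes all costs positive. □

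The plane graphs can now be recognized by linear programming, through Maxwell's classical correspondence between liftings and stresses.

**Corollary 3.5.** *Consider an edge-to-edge subdivision of $\Delta$ into convex unions of unit triangles. It is the subdivision into pieces of some value function if and only if its interior edges admit positive weights with the following property. At every interior vertex, $\gamma_i^+-\gamma_i^-$ is independent of $i$, where $\gamma_i^\pm$ is the weight of the edge leaving in direction $\pm\mathbf d_i$, or zero if there is none.*

*Proof.* Around an interior vertex $\mathbf w$, the jumps of the affine functions in (3.2) add up to $\pm\sum_i(\gamma_i^+-\gamma_i^-)(y_i-w_i)$. This vanishes on $\Delta$ exactly under the stated condition, which proves necessity. Conversely, since $\Delta$ is simply connected, such weights define a continuous piecewise affine function. It bends convexly and strictly across every interior edge, so it is a hive function with the given pieces. Theorem 3.4 applies. □

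*Example 3.1.* Let $\delta=2$ and $h(\mathbf y)=\sum_i\max\{0,y_i-1\}$. The three corner triangles, with $\mathbf p^F=\mathbf e_i$, become warehouses of supply 1. The central triangle, with $\mathbf p^F=\mathbf 0$, becomes a warehouse of supply 2. There are seven terminals of demand 1. Each factory reaches two of them, at costs 0 and 1, and all other listed routes are free. □

*Remark.* The construction lists at most $3\delta^2+2\delta$ routes. This order is best possible in the worst case: a hive function whose $\binom{\delta+2}2$ lattice values are linearly independent over $\mathbf Q$ needs that many distinct costs. We do not know whether the number of warehouses has the best possible order.

## 4. Dimension of the family of value functions

Let $k\ge3$ and
$$D=D(k,\delta)=(k-2)\binom{\delta+1}2+\delta+1 .$$
For $k=3$ this is $|\Delta_{\mathbf Z}|$. For larger fixed $k$ it remains quadratic in $\delta$, while $|\Delta_{\mathbf Z}|$ has order $\delta^{k-1}$. The next lemma combines Edmonds' generic matrices [5] with the determinants used by Speyer [16].

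**Lemma 4.1.** *For every instance and all small $\tau>0$, there are real symmetric positive semidefinite $\delta\times\delta$ matrices $A_1,\dots,A_k$ such that*
$$\det\Big(\sum_i\xi_iA_i\Big)=\sum_{\mathbf y\in\Delta_{\mathbf Z}}(C_{\mathbf y}+o(1))\,\tau^{f(\mathbf y)}\,\xi_1^{y_1}\cdots\xi_k^{y_k}\qquad(\tau\to0),\tag{4.1}$$
*with constants $C_{\mathbf y}>0$.*

*Proof.* Form a matrix with $b_j$ rows for each terminal, $a_i$ columns for each warehouse, and $\delta$ columns for each factory. An entry in a row of $t_j$ and a column of $s_i$ is $\omega\tau^{c_{ij}/2}$, where the real numbers $\omega$, one for each entry, are algebraically independent over $\mathbf Q$. Let $W$ be the block of warehouse columns and $M_i$ the block of factory $i$.

Let $X$ consist of $y_i$ columns of $M_i$ for each $i$, where $\mathbf y\in\Delta_{\mathbf Z}$. Each term of $\det[W\,|\,X]$ gives an integral plan for $\mathbf y$, and every integral plan arises in this way. Terms cannot cancel. Hence $\det[W\,|\,X]^2$ is asymptotic to a positive multiple of $\tau^{f(\mathbf y)}$.

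In particular, $W$ has full column rank for small $\tau$. Choose a matrix $S$ with $\det S=1$ and $SW=\binom I0$, and let $P$ consist of its last $\delta$ rows. Then $\det[W\,|\,X]=\det PX$. For $A_i=(PM_i)(PM_i)^T$, the Cauchy–Binet formula yields (4.1). □

**Lemma 4.2.** *For every $Y\subset\Delta_{\mathbf Z}$ with $|Y|=D+1$, there is a finite set of nonzero linear forms in the values $f(\mathbf y)$, $\mathbf y\in Y$, such that each $f\in\mathcal F(k,\delta)$ annihilates one of them.*

*Proof.* In (4.1) the coefficient $\det A_1$ is positive, so $A_1$ is positive definite. Diagonalizing $A_1$ and $A_2$ simultaneously, we can write the determinant as
$$\mu\det\Big(\xi_1I+\xi_2\Lambda+\sum_{i\ge3}\xi_iB_i\Big),$$
with $\mu$ a scalar, $\Lambda$ diagonal and each $B_i$ symmetric. Its coefficients are fixed polynomials in these $D$ parameters. The $D+1$ coefficients indexed by $Y$ therefore satisfy a nonzero polynomial equation $Q=0$, which depends only on $k$, $\delta$ and $Y$.

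Substitute (4.1) into $Q$. A monomial with exponent vector $\boldsymbol\nu$ has exact order $\tau^{\sum\nu_{\mathbf y}f(\mathbf y)}$. If these orders were all different, one term would dominate and $Q$ could not vanish. Hence $\sum(\nu_{\mathbf y}-\nu'_{\mathbf y})f(\mathbf y)=0$ for two distinct exponent vectors of $Q$. □

**Theorem 4.3.** *For $k\ge3$ and $\delta\ge1$, the set $\mathcal F(k,\delta)$ lies in a finite union of linear subspaces of dimension at most $D$, and it contains a convex cone of dimension $D$.*

*Proof.* Choose one form from Lemma 4.2 for every $Y$. Their common kernel has dimension at most $D$, since a larger subspace projects onto some $D+1$ coordinates. There are finitely many choices, and their kernels cover $\mathcal F(k,\delta)$.

We construct the cone by induction on $k$. For $k=3$, take the cone (3.1) and use Theorem 3.4. It has full dimension, because $\sum y_i^2$ satisfies (3.1) strictly.

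For $k>3$, take disjoint instances for $f'\in\mathcal F(k-1,\delta)$ and $h\in\mathcal F(3,\delta)$. Merge the last factory of the first and the first factory of the second into one warehouse of supply $\delta$. Its shipments to the two instances are forced, so the new value function is
$$f'(y_1,\dots,y_{k-2},\,y_{k-1}+y_k)+h(y_1+\dots+y_{k-2},\,y_{k-1},\,y_k).$$
This depends linearly on $(f',h)$. It vanishes identically only if the two terms are opposite functions of $y_{k-1}+y_k$, so the kernel has dimension $\delta+1$. Each step thus raises the dimension by at least $\binom{\delta+2}2-(\delta+1)=\binom{\delta+1}2$. □

**Corollary 4.4.** *Suppose that an instance has a unique optimal plan $\mathbf x^*(\mathbf y)$ for every $\mathbf y\in\Delta_{\mathbf Z}$. Then these plans span a space of dimension at most $D$, whatever $m$ and $n$ are.*

*Proof.* The plans remain optimal under small changes of the costs. Hence $\mathcal F(k,\delta)$ contains a relatively open part of the image of the linear map $\mathbf c\mapsto(\langle\mathbf c,\mathbf x^*(\mathbf y)\rangle)_{\mathbf y}$. By Theorem 4.3, this map has rank at most $D$. □

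## 5. Absence of a finite test for four factories

With three factories, membership in $\mathcal F$ is decided by looking at four values at a time. We now show that with four factories one may have to look at more than $\delta^2/162$.

The idea is that a function of four outputs can record the ranks of the contiguous submatrices of a matrix. Billey and Vakil [1] used four flags in a similar way. Our function imitates a matrix of rank $r$ containing a scattered identity matrix of order $r+1$.

### 5.1. An inequality for value functions

Let $k=4$, and write a price as $(\alpha,\beta)\in\mathbf R^2\times\mathbf R^2$. Given $\underline\alpha\le\overline\alpha$ and $\underline\beta\le\overline\beta$, define
$$\rho(\alpha,\beta)=f^*(\alpha,\beta)+f^*(\overline\alpha,\underline\beta)-f^*(\alpha,\underline\beta)-f^*(\overline\alpha,\beta).$$
The following lemma is a network counterpart of the rank bound for triangular matrices. It is akin to Kinser's inequalities for subspaces [9], and its proof uses lattice operations in the manner of [18].

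**Lemma 5.1.** *Allow real supplies and demands. Let $\underline\alpha\le\alpha_j\le\overline\alpha$ and $\underline\beta\le\beta_j\le\overline\beta$ for $j=1,\dots,L$. If $\rho(\alpha_j,\beta_l)=0$ whenever $l<j$, then*
$$\sum_{j=1}^L\rho(\alpha_j,\beta_j)\le\rho(\underline\alpha,\overline\beta).$$

*Proof.* Let $U$ be optimal for $(\overline\alpha,\underline\beta)$. Call a pair of potentials $u^-\le U\le u^+$ *compatible* if some potential $u$ satisfies $u\wedge U\le u^-$ and $u\vee U\ge u^+$. We need three facts.

(i) Compatibility is preserved when either member is replaced by a potential between it and $U$.

(ii) Memberwise joins and meets of compatible pairs are compatible. For this, take the join or meet of the witnesses $u$.

(iii) For a compatible pair, $u^-+u^+-U$ is a potential, because it equals $u^-\vee(u\wedge u^+)$. Indeed, both expressions equal $u^+$ at nodes where $u\ge U$, and $u^-$ at nodes where $u\le U$.

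Put $\beta_0=\underline\beta$ and $\alpha_{L+1}=\overline\alpha$. For $0\le l<j\le L+1$ we have $\rho(\alpha_j,\beta_l)=0$. Let $u_{jl}$ be optimal for $(\alpha_j,\beta_l)$. By (2.5), $u_{jl}\wedge U$ and $u_{jl}\vee U$ are both optimal for their prices. Hence, for $1\le j\le L$,
$$u_j^-=\bigvee_{l<j}(u_{jl}\wedge U),\qquad u_j^+=\bigwedge_{l>j}(u_{lj}\vee U)$$
are optimal for $(\alpha_j,\underline\beta)$ and $(\overline\alpha,\beta_j)$. Moreover, $(u_j^-,u_l^+)$ is compatible for $l<j$, with witness $u_{jl}$.

Let $w$ be optimal for $(\underline\alpha,\overline\beta)$, and put
$$w_j^-=w\wedge U\wedge u_j^-\wedge\dots\wedge u_L^-,\qquad w_j^+=w\vee U\vee u_1^+\vee\dots\vee u_j^+,$$
so that $w_{L+1}^-=w\wedge U$ and $w_0^+=w\vee U$. These potentials have prices $(\underline\alpha,\underline\beta)$ and $(\overline\alpha,\overline\beta)$. We claim that
$$\tilde u_j^-=u_j^-\vee w_{j+1}^-,\qquad\tilde u_j^+=u_j^+\wedge w_{j-1}^+$$
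form a compatible pair.

Start with the compatible pair $(w\wedge U,w\vee U)$. Join it with $(u_j^-,U)$ and with all $(u_j^-,u_l^+)$, $l<j$. Then meet the result with $(U,u_j^+)$ and with all $(u_l^-,u_j^+)$, $l>j$. The second member becomes $\tilde u_j^+$, and the first is at most $\tilde u_j^-$. The claim follows from (ii) and (i).

By (iii), $\tilde u_j^-+\tilde u_j^+-U$ is a potential, and its price is $(\alpha_j,\beta_j)$. Using (2.4) and then (2.5), we obtain
$$\begin{aligned}\rho(\alpha_j,\beta_j)&\le E(\tilde u_j^-)-E(u_j^-)+E(\tilde u_j^+)-E(u_j^+)\\&=E(w_{j+1}^-)-E(w_j^-)+E(w_{j-1}^+)-E(w_j^+).\end{aligned}$$
The sum over $j$ telescopes to $E(w)+E(U)-E(w_1^-)-E(w_L^+)$, which is at most $\rho(\underline\alpha,\overline\beta)$. □

### 5.2. A function violating the inequality

Let $\delta\ge36$, and put
$$r=\lfloor(\delta-2)/6\rfloor,\qquad N=3r+1,\qquad N'=\delta-N,\qquad K=3\delta^2 .$$
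Define $\sigma(\mathbf y)=N-y_1-y_2=y_3+y_4-N'$. The points
$$\mathbf z^{ab}=(3a,\ 3r-3a,\ 3b+1,\ N'-3b),\qquad 0\le a,b\le r,$$
lie in $\Delta_{\mathbf Z}$ and have $\sigma=1$. Let $\chi$ be the indicator function of $\{\mathbf z^{ab}\mid a\ne b\}$, and set
$$\varphi(\mathbf y)=\|\mathbf y\|^2+K\max\{0,\,-\sigma(\mathbf y),\,\sigma(\mathbf y)-r\}+2\chi(\mathbf y),\qquad\mathbf y\in\Delta_{\mathbf Z}.\tag{5.1}$$

**Lemma 5.2.** *The convex envelope of $\varphi$ is not a value function, even if real supplies and demands are allowed.*

*Proof.* Suppose it is. Then $f^*(\mathbf p)$ is the maximum of $\mathbf p^T\mathbf y-\varphi(\mathbf y)$ over $\Delta_{\mathbf Z}$. Take
$$\underline\alpha=\mathbf 0,\quad\overline\alpha=(2\delta^2+4\delta)\mathbf 1,\quad\underline\beta=-2\delta\,\mathbf 1,\quad\overline\beta=(2\delta^2+2\delta)\mathbf 1,$$
and consider prices within these bounds.

Moving one unit between factories changes $\|\mathbf y\|^2$ by at most $2\delta$, and $\mathbf p^T\mathbf y$ by at most $2\delta^2+6\delta$. Since $K>2\delta^2+8\delta$, the maximum is attained with $0\le\sigma\le r$. Let $f_0^*$ be the maximum over the layer $\sigma=0$. Moving $\sigma$ units from factories 3, 4 to factories 1, 2 shows that
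$$0\le f^*(\mathbf p)-f_0^*(\mathbf p)\le r\max\{0,\ \max(p_3,p_4)-\min(p_1,p_2)+2\delta\}.$$
The right side vanishes if $\alpha=\overline\alpha$ or $\beta=\underline\beta$. Also, $f_0^*$ is a function of $\alpha$ plus a function of $\beta$. Therefore
$$\rho=f^*-f_0^*,\qquad\rho(\underline\alpha,\overline\beta)\le r(2\delta^2+4\delta).\tag{5.2}$$

For integers $0\le h<\delta^2$ and $0\le a\le r$, put
$$\alpha_{ha}=2(3a+h,\ 3r-3a+h),\qquad\beta_{ha}=2(3a+1+h,\ N'-3a+h).$$
Consider the price $(\alpha_{ha},\beta_{h'b})$ with $h'\le h$. Up to a constant, the objective on $0\le\sigma\le r$ is
$$-\|\mathbf y-\mathbf z^{ab}\|^2-2(h-h')\sigma(\mathbf y)-2\chi(\mathbf y).$$
Its maximum on $\sigma=0$ is $-2$, and it is at most $-2$ at every $\mathbf y\ne\mathbf z^{ab}$. At $\mathbf z^{ab}$ it is $0$ if $(h',b)=(h,a)$, and at most $-2$ otherwise. So $\rho$ equals $2$ in the first case and $0$ in the second.

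Order the pairs $(h,a)$ lexicographically. Lemma 5.1 and (5.2) give
$$2(r+1)\delta^2\le r(2\delta^2+4\delta).$$
This says $\delta\le2r$, a contradiction. □

### 5.3. Realization of all but two values

**Lemma 5.3.** *Let $0\le a^*<b^*\le r$ and $3(b^*-a^*)\ge r$. Lowering $\varphi$ by 2 at $\mathbf z^{a^*b^*}$ and $\mathbf z^{b^*a^*}$ gives a member of $\mathcal F(4,\delta)$.*

*Proof.* Let $\kappa:\{0,\dots,r\}\to\{1,\dots,r\}$ identify $a^*$ with $b^*$ and no other pair. Call the integers $3a+1$, $0\le a\le r$, *special*. Put $\Gamma(3a+1)=\{\kappa(a)\}$, and put $\Gamma(l)=\{1,\dots,r\}$ for all other integers $l$. All supplies and demands below equal 1.

For $1\le i\le4$ and $1\le l\le\delta$, introduce a warehouse $s_{il}$ and a terminal $t_{il}$. This terminal can be served by $s_{il}$ at cost 0 or by factory $i$ at cost $2l-1$. In the latter case we say that $s_{il}$ is *released*. The factories have no other routes. The *position* of $s_{3l}$ is $l$, and that of $s_{4l}$ is $N'+1-l$.

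Add terminals $P_1,\dots,P_N$, $Q_1,\dots,Q_{N'}$ and $B_1,\dots,B_r$, and warehouses $B'_1,\dots,B'_r$. Every route from a warehouse to one of these terminals costs $K$, except for the following free routes:

- from $s_{1l}$ to $P_l$ and from $s_{2l}$ to $P_{N+1-l}$, for $l\le N$;
- from a warehouse at position $l$ to $Q_l$, if it exists, and to $B_c$ for $c\in\Gamma(l)$;
- from $B'_c$ to $B_c$, and to $P_l$ whenever $c\in\Gamma(l)$.

Fix $\mathbf y\in\Delta_{\mathbf Z}$. An integral plan releases $y_i$ warehouses $s_{il}$ for each $i$. The *standard* release, with $l\le y_i$, costs $\|\mathbf y\|^2$, and every other release costs at least 2 more.

The $N-\sigma$ warehouses released by factories 1, 2 have free routes to only $N$ unserved terminals. The $N'+\sigma$ released by factories 3, 4 have free routes to only $N'+r$. Hence
$$f(\mathbf y)\ge\|\mathbf y\|^2+K\max\{0,-\sigma,\sigma-r\}.\tag{5.3}$$
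We examine when the standard release attains this bound.

*Case 1: $\sigma\le0$.* The warehouses released by factories 1, 2 can serve all the $P_l$ freely. Those released by factories 3, 4 serve distinct $Q_l$, and each $B'_c$ serves $B_c$. Only $-\sigma$ units remain, so equality holds in (5.3).

If $\sigma\ge1$, first send the warehouses released by factories 1, 2 to their terminals $P_l$, and serve every $Q_l$ from position $l$. There remain the terminals $P_l$ for $l$ in
$$I=\{y_1+1,\dots,y_1+\sigma\},$$
and one spare warehouse at each position in
$$J=\{y_3-\sigma+1,\dots,y_3\}.$$
A *channel* $c\in\Gamma(i)\cap\Gamma(j)$ connects $j\in J$ to $i\in I$ at no cost: the spare warehouse serves $B_c$, and $B'_c$ serves $P_i$. In an unused channel, $B'_c$ serves $B_c$.

*Case 2: $\sigma\ge2$.* Take subintervals of $I$ and $J$ with $\ell=\min\{\sigma,r\}$ elements. Each contains at most $\lceil\ell/3\rceil\le\ell/2$ special integers. Neither contains both $3a^*+1$ and $3b^*+1$, so within each subinterval the special integers require distinct channels.

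Choose $\ell$ channels including all those required by either subinterval. Both subintervals can then be matched to these channels. Only $\sigma-\ell$ units remain, and again equality holds in (5.3).

*Case 3: $\sigma=1$.* Now $I=\{i\}$ and $J=\{j\}$. In a plan using only free routes after the standard release, the spare warehouse serves one $B_c$. Every other $B_{c'}$ must be served by $B'_{c'}$, and $P_i$ must be served by $B'_c$. Thus equality holds in (5.3) exactly when $\Gamma(i)\cap\Gamma(j)\ne\emptyset$.

The exceptions are the points $\mathbf z^{ab}$ with $\kappa(a)\ne\kappa(b)$. There the cost is at least $\|\mathbf y\|^2+2$. This value is attained by releasing $s_{3,y_3+1}$ instead of $s_{3,y_3}$, which moves the spare warehouse to a nonspecial position. □

**Theorem 5.4.** *Let $k\ge4$ and $\delta\ge36$. There is an integer-valued M-convex function $\varphi$ on $\Delta_{\mathbf Z}$ such that*

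(a) *$\varphi\notin\mathcal F(k,\delta)$, and its convex envelope is not a value function even for real supplies and demands;*

(b) *on every subset of $\Delta_{\mathbf Z}$ with at most $\delta^2/162$ points, $\varphi$ agrees with a member of $\mathcal F(k,\delta)$.*

*Consequently, no family of conditions, each depending on the values at no more than $\delta^2/162$ specified points of $\Delta_{\mathbf Z}$, characterizes $\mathcal F(k,\delta)$.*

*Proof.* For $k=4$, take (5.1). Part (a) follows from Lemma 5.2. The number of pairs allowed in Lemma 5.3 is $q(q+1)/2$, where
$$q=r+1-\lceil r/3\rceil\ge(2r+1)/3\ge(\delta-4)/9 .$$
This number is at least $(\delta-4)(\delta+5)/162>\delta^2/162$. The corresponding two-point sets are disjoint, so a set as in (b) misses one of them. Lemma 5.3 now gives (b).

For $k>4$, compose (5.1) with the map $\mathbf y\mapsto(y_1,y_2,y_3,y_4+\dots+y_k)$. Deleting factories $5,\dots,k$ reduces (a) to the case $k=4$. Duplicating the fourth factory proves (b), indeed for every set whose image has at most $\delta^2/162$ points.

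Finally, fix $\mathbf y$, $\mathbf y'$ and $i$. The points occurring in (2.2), over all $j$, have at most $8\le\delta^2/162$ distinct images. Hence $\varphi$ agrees on them with an M-convex function, and so $\varphi$ is M-convex. □
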